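# Spline Covariance Estimation for Spatially Dependent Functional Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tensor product spline estimator of a spatio-temporal covariance function due to Zhang and Li (2022), and give a short derivation of its convergence rate for sparse and dense functional data. The spline fit is compared with separate polynomial fits on the cells of the knot grid, and one second moment bound for cell counts controls both the design and the noise. We also show that the main theorem of that paper is false as printed, because close pairs of sites are rare in the plane. Under the original assumptions we obtain the printed rate, or a better one, when lags are weighted by area and a thin strip at lag zero is left out. Under one more condition on the knots we obtain the rate in the original norm on the whole domain, with an extra logarithm in the variance. Counterexamples show that the logarithm and some further restriction on the knots are both unavoidable.

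## 1 Introduction

### 1.1 Literature review

Covariance estimation for independent curves has a theory that covers all sampling frequencies at once (Li and Hsing, 2010; Zhang and Wang, 2016). Zhang and Li (2022), henceforth ZL, took up the corresponding problem for spatially dependent curves. Their main result, Theorem 4.1, concerns a spline estimator $\widehat R$ of the covariance $R(u,t_1,t_2)$ at spatial lag $u$. It asserts that

$$
\|\widehat R-R\|_{L^2}=O_p(r_n),\qquad
r_n=\sqrt{\frac{K_s}{n}}+\sqrt{\frac{K_sK_t}{nM_nL_n}}+\sqrt{\frac{K_sK_t^2}{nM_n^2L_n^2}}+K_s^{-p_s}+K_t^{-p_t}. \tag{1}
$$

Here $n$ is the order of the sampled area, $L_n$ and $M_n$ are the sampling intensities in space and time, $K_s,K_t$ are the numbers of knots, and $p_s,p_t$ are the spline orders.

The argument in ZL expands a fourth order moment measure into seventeen terms and distinguishes five configurations of B-spline indices. It then bounds the eigenvalues of the Gram matrix through a Bernstein inequality that requires moments of all orders. Among later works, Kurisu and Matsuda (2024) treat spatial series regression by matrix concentration under $\beta$-mixing. Hu and Dette (2026) obtain uniform rates at a fixed lag, for deterministic sites and under sub-Gaussian conditions. Neither paper covers (1), and we know of no other argument for it.

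### 1.2 Motivating examples

In the plane, the number of pairs of sites at distance about $u$ is proportional to $u\,du$. The design density of the regression defining $\widehat R$ therefore vanishes at $u=0$. Such zeros are known to affect regression rates (Gaïffas, 2005; Antoniadis et al., 2014).

Lemma 5 of ZL overlooks this factor $u$. It claims that the smallest Gram eigenvalue has order $K_s^{-1}K_t^{-2}$, whereas the diagonal entries belonging to the first spatial B-spline have expectation $O(K_s^{-2}K_t^{-2})$.

The statement (1) itself is affected. Take square domains, unit rate Poisson sampling in space and time, standard normal measurement errors and no nugget effect. Let the latent field be $\sum_{j\ge1}2^{-j}\xi_j(s)\sqrt2\cos(j\pi t)$, where the $\xi_j$ are independent copies of a centered Gaussian field with a smooth, compactly supported, isotropic covariance. Put $p_s=p_t=p\ge2$ and $K_s=K_t=K$. Both examples below satisfy every assumption of ZL.

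**Example 1: an empty cell.** Let $K\asymp n^{0.3}$. The cell of the knot grid at the origin receives $O(n/K^4)=o(1)$ data points on average, and it contains the whole support of one tensor product B-spline. With probability tending to one, any multiple of that B-spline can be added to $\widehat R$ without changing the fit. So no error bound on the whole domain holds for all minimizers.

**Example 2: the knots that optimize (1).** Let $K\asymp n^{1/(2p+3)}$, so that $r_n^2\asymp K^3/n$. Now $\widehat R$ is unique with probability tending to one. However, Theorem 4.2 below gives $\|\widehat R-R\|_{L^2}^2\ge c\,r_n^2\log n$ with probability bounded away from zero, which contradicts (1).

### 1.3 Our contributions

Since (1) cannot be proved verbatim, we prove a corrected form of it. The model and its moment, mixing and smoothness assumptions are those of ZL. The proof starts from the fact that a spline is a piecewise polynomial, and that least squares over all piecewise polynomials splits into problems of fixed dimension, one per cell. No Gram matrix, Bernstein inequality or covariance between different cells is needed.

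Several ingredients are borrowed.

- Viewing the fit as a projection and comparing norms cell by cell are familiar from Stone (1994) and Huang (2003).
- Sorting pairs by their shared sites follows Guan et al. (2004) and ZL.
- That lower bounds on empirical norms need very few moments is the theme of Koltchinskii and Mendelson (2015).
- The factorization in Lemma 2 is the device of Volkonskii and Rozanov (1959).
- Test functions with reweighted coefficients come from finite element analysis (Bramble et al., 2002).

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and Section 5 discusses their limits. Complete proofs are in the Supplementary Material that follows.

## 2 Model and assumptions

### 2.1 Random field model

Let $T=[0,1]$. At sites $s_i\in\mathcal D_n\subset\mathbb R^2$ and times $t_{ij}\in T$ one observes

$$
Y_{ij}=X(s_i,t_{ij})+U_i(t_{ij})+\epsilon_{ij}.
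$$

The nugget effects $U_i$ are independent copies of a centered process $U$. The errors $\epsilon_{ij}$ are independent and centered, with variance $\sigma^2$. The three components are independent of one another. As in the theory of ZL, $X$ has mean zero and

$$
\mathrm E\{X(s,t_1)X(s',t_2)\}=R(\|s-s'\|,t_1,t_2).
$$

### 2.2 Sampling scheme

The sites form a point process $\mathcal N_s$ with intensity functions (factorial moment densities) $\lambda_{s,k}$, $k\le4$. The time sets at the sites are independent copies of a point process with intensity functions $\lambda_{t,1},\lambda_{t,2}$, and are independent of $\mathcal N_s$. The design $\mathcal G$, consisting of all sites and times, is independent of $(X,U_i,\epsilon_{ij})$.

## 3 Estimation method

Fix $\Delta>0$ and put $H=[0,\Delta]\times T^2$. Let $\mathcal S$ be the space of tensor product splines on $H$ of orders $(p_s,p_t,p_t)$, with $(K_s,K_t,K_t)$ equally spaced interior knots. The knots divide $H$ into congruent boxes $Q$, called *cells*. We write $h=\Delta/(K_s+1)$, and set $u_Q=kh$ when the lag interval of $Q$ is $I_k=[(k-1)h,kh)$.

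Let $z=(i,j,i',j')$ range over the indices with $i\ne i'$ and $\|s_i-s_{i'}\|\le\Delta$, and put

$$
x_z=(\|s_i-s_{i'}\|,t_{ij},t_{i'j'}),\qquad Z_z=Y_{ij}Y_{i'j'}.
$$

The estimator $\widehat R$ is any minimizer of $\sum_z\{Z_z-g(x_z)\}^2$ over $g\in\mathcal S$.

## 4 Theoretical properties

We write $a\lesssim b$ if $a\le Cb$ for large $n$, with $C$ independent of $n$ and of the cell, and $a\asymp b$ if also $b\lesssim a$. Let $\alpha_X(x)$ be the supremum of $|\Pr(E_1\cap E_2)-\Pr(E_1)\Pr(E_2)|$ over events determined by $X$ on two spatial sets at distance at least $x$. Define $\alpha_{\mathcal N}$ likewise for $\mathcal N_s$. The following are Assumptions 1–7 of ZL, omitting the parts we do not use.

**Assumption 1.** The $\mathcal D_n$ are similar copies of a bounded region with nonempty interior, and $|\mathcal D_n|\asymp n$.

**Assumption 2.** For some $\nu>4$, $\mathrm E|X(s,t)|^\nu$ and $\mathrm E|U(t)|^\nu$ are bounded in $s$ and $t$.

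**Assumption 3.** $\alpha_X(x)\le Cx^{-\delta_1}$ for some $\delta_1>2\nu/(\nu-4)$.

**Assumption 4.** $\alpha_{\mathcal N}(x)\le Ce^{-\delta_2x}$ for some $\delta_2>0$, and $\lambda_{s,k}\asymp L_n^k$ uniformly for $k\le4$, where $L_n\gtrsim1$.

**Assumption 5.** $\lambda_{t,k}\asymp M_n^k$ uniformly for $k\le2$, where $M_n>0$.

**Assumption 6.** $K_s,K_t\to\infty$ and $K_sK_t^2=o(n/\log^2n)$.

**Assumption 7.** $R$ has continuous partial derivatives on $H$ up to order $(p_s,p_t,p_t)$.

Our rates are expressed through

$$
\theta_n=\frac1{L_n}\Big(1+\frac{K_t}{M_n}\Big),\qquad
\tau_n=\frac{K_s\theta_n^2}{n},\qquad
b_n=K_s^{-p_s}+K_t^{-p_t}.
$$

Since $L_n\gtrsim1$, we always have $n^{-1}+\tau_n+b_n^2\lesssim r_n^2$.

**Theorem 4.1.** *Let Assumptions 1–7 hold.*

*(a) Suppose $u_n>0$ satisfies $\tau_n\log n=o(u_n)$, and let $H_n$ be the union of the cells with $u_Q\ge u_n$. Then*

$$
\int_{H_n}(\widehat R-R)^2\,u\,du\,dt_1dt_2=O_p(n^{-1}+\tau_n+b_n^2)=O_p(r_n^2).
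$$

*(b) Suppose that*

$$
K_sK_t^2\,\tau_n\log n\to0. \tag{2}
$$

*Then $\widehat R$ is unique with probability tending to one, and*

$$
\|\widehat R-R\|_{L^2(H)}^2=O_p(n^{-1}+\tau_n\log K_s+b_n^2).
$$

**Remark (The omitted strip).** If $K_s\tau_n\log n\to0$, we may take $u_n=h$, and then $H_n=H$. Example 1 shows that the strip cannot always be included.

Whenever $M_n\gtrsim1$, Assumption 6 gives $\tau_n\lesssim K_sK_t^2/n=o(1/\log^2n)$, so $u_n=\sqrt{\tau_n}\to0$ is allowed. Hence (1) holds on $[\delta,\Delta]\times T^2$ for every $\delta>0$, over the full range of knots considered by ZL. The omitted strip then has weight at most $\tau_n$. So the bound in (a) holds on all of $H$ if $\widehat R$ is truncated at any fixed level above $\|R\|_\infty$.

**Remark (Choice of knots).** Suppose $p_s,p_t\ge2$ and $M_n\gtrsim1$. Then (2) is automatic unless one undersmooths. Indeed, $\tau_n\lesssim\min(K_s^{-2p_s},K_t^{-2p_t})$ gives $K_sK_t^2\lesssim\tau_n^{-3/4}$. Together with $\tau_n\lesssim K_sK_t^2/n$, this yields $K_sK_t^2\tau_n\lesssim n^{-1/7}$. Part (b) thus covers knots that balance bias and variance, from sparse to dense data.

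**Remark (Effect of infill).** Part (b) gives (1) exactly as printed whenever $\tau_n\log K_s\lesssim r_n^2$, for example when $\theta_n^2\log K_s=O(1)$. If $K_s\theta_n^2=O(1)$, condition (2) also follows from Assumption 6.

The next result shows that the term $\tau_n\log K_s$ is sharp when $M_n\lesssim K_t$, and in particular for sparse data. It is not used in proving Theorem 4.1.

**Theorem 4.2.** *Let Assumptions 1–7 and (2) hold, and let the errors be normal with $\sigma>0$. Then, for some $c>0$,*

$$
\liminf_{n\to\infty}\Pr\Big\{\|\widehat R-R\|_{L^2(H)}^2\ge c\,\frac{K_sK_t^2\log K_s}{nL_n^2M_n^2}\Big\}>0.
$$

## 5 Discussion

Condition (2) serves two purposes. It ensures that every cell has enough data, for which $K_s\tau_n\log n\to0$ suffices, and that no cell has far more data than expected. Example 1 shows that a condition of the first kind is necessary. We do not know whether $K_s\tau_n\log n\to0$ alone implies part (b).

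We have treated only the main theorem of ZL. The proofs of their Theorems 4.2–4.5 also rely on their Lemma 5 and need to be re-examined. We make no claim about those statements.

# Supplementary Material

## S.1 Notations

We drop the subscript from $L_n,M_n,\theta_n,\tau_n,b_n$. For an array $(f_z)$, put

$$
P_nf=\frac1{nL^2M^2}\sum_zf_z,\qquad \|f\|_{n,Q}^2=P_n(f^21_Q).
$$

Functions on $H$ are evaluated at $x_z$, and $P_n(F)=P_n1_F$ for $F\subset H$. For a square $A\subset\mathbb R^2$, $P_A$ is the part of $P_n$ with first site $s_i\in A$. The supremum norm on $Q$ is $\|\cdot\|_{\infty,Q}$. Let $\mathcal P$ be the space of polynomials of coordinate degrees less than $(p_s,p_t,p_t)$. On each cell, every spline in $\mathcal S$ agrees with a member of $\mathcal P$.

For each cell define

$$
m_Q=u_Q|Q|,\qquad v_Q=n^{-1}+\tau/u_Q.
$$

Since $u_Q=kh$ with $1\le k\le K_s+1$,

$$
\sum_Qm_Qv_Q\lesssim n^{-1}+\tau,\qquad \sum_Q|Q|v_Q\lesssim n^{-1}+\tau\log K_s. \tag{S.1}
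$$

By Assumption 1, $\mathcal D_n$ lies between two discs with radii of order $\sqrt n$. Assumptions 4 and 5 and polar coordinates therefore give, for Borel sets $F\subset H$,

$$
\mathrm EP_n(F)\asymp\int_Fu\,du\,dt_1dt_2,\qquad\text{and so}\qquad \mathrm EP_n(Q)\asymp m_Q. \tag{S.2}
$$

Besides elementary properties of B-splines, the proof of Theorem 4.1 quotes two classical facts.

- **Spline approximation** (Schumaker, 1981, Theorem 12.7). Under Assumption 7, some $R^*\in\mathcal S$ satisfies $\|R-R^*\|_\infty\lesssim b$.
- **Davydov's inequality** (Davydov, 1968). If $\alpha$ is the mixing coefficient between $\sigma(\xi)$ and $\sigma(\zeta)$, and $q>2$, then $|\mathrm{cov}(\xi,\zeta)|\le C\alpha^{1-2/q}\|\xi\|_q\|\zeta\|_q$.

## S.2 Technical Lemmas

Assumptions 1–7 are in force throughout.

**Lemma 1.** *Tile the plane by a grid of squares $A$ of side $\ell$, where $1\le\ell\le\sqrt n$. For every cell,*

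$$
\sum_A\mathrm E\{P_A(Q)^2\}\lesssim m_Q^2\,(v_Q+\ell^2/n).
$$

**Proof of Lemma 1.** Let $Q=I_k\times J\times J'$, and let $a\asymp u_Qh$ be the area of the annulus with radii in $I_k$. Write $N_i(J)$ for the number of times in $J$ at site $i$. Then

$$
nL^2M^2P_A(Q)=\sum N_i(J)N_{i'}(J'),
$$

summed over $i\ne i'$ with $s_i\in A$ and $\|s_i-s_{i'}\|\in I_k$.

Put $\rho=M/K_t$. Each count has mean $O(\rho)$. A product of two counts at the same site has mean $O(\rho^2+\rho)=O(\rho^2L\theta)$. So when the sum is squared, two pairs sharing $r$ sites contribute $O\{\rho^4(L\theta)^r\}$ in expectation, given the sites.

By Assumption 4, the expected numbers of such configurations for $r=0,1,2$ are $O(L^4\ell^4a^2)$, $O(L^3\ell^2a^2)$ and $O(L^2\ell^2a)$. Hence

$$
\mathrm E\{P_A(Q)^2\}\lesssim\Big(\frac a{K_t^2}\Big)^2\frac{\ell^2}{n^2}\Big(\ell^2+\theta+\frac{\theta^2}a\Big).
$$

The middle term is absorbed by the others, since $\theta\le a+\theta^2/a$ and $a\lesssim1$. Finally, $a/K_t^2\asymp m_Q$, $\theta^2/(na)\asymp\tau/u_Q$, and only $O(n/\ell^2)$ squares meet $\mathcal D_n$. □

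Divide each side of a cell into $d$ equal parts, giving $d^3$ subcells. On the unit cube, $\sup\|\nabla q\|\le C\sup|q|$ for $q\in\mathcal P$, because $\mathcal P$ has finite dimension. We can thus fix $d=d(p_s,p_t)$ so that every $q\in\mathcal P$ satisfies $|q|\ge\|q\|_{\infty,Q}/2$ throughout some subcell of $Q$.

By (S.2), there is $c_1>0$ with $\mathrm EP_n(Q')\ge8c_1m_Q$ for all subcells $Q'$ of $Q$. Call $Q$ *regular* if $P_n(Q')\ge c_1m_Q$ for each of them. On a regular cell,

$$
\|q\|_{n,Q}^2\ge\tfrac14c_1m_Q\|q\|_{\infty,Q}^2\qquad\text{for all }q\in\mathcal P. \tag{S.3}
$$

**Lemma 2.** *There are constants $c,C_0>0$ such that, for every cell,*

$$
\Pr(Q\text{ is irregular})\lesssim e^{-c/v_Q}+n^{-2},\qquad
\Pr\{P_n(Q)>C_0m_Q\}\lesssim v_Q+n^{-1}\log^2n.
$$

**Proof of Lemma 2.** Take $\ell=7\delta_2^{-1}\log n$ and put $\bar v=v_Q+\ell^2/n$. Give the squares four colors according to the parities of their coordinates. For one color and a set $F\subset Q$, let $W=\sum_AW_A$, where $W_A=P_A(F)/m_Q$ and $A$ runs over the squares of that color.

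Given the sites, the $W_A$ are independent, since they involve disjoint sets of sites. For $\lambda>0$, the conditional mean of $e^{-\lambda W_A}$ lies in $[0,1]$ and depends only on the sites within distance $\Delta$ of $A$. These neighborhoods are at least $\ell-2\Delta$ apart.

Two $[0,1]$-valued variables have covariance at most their mixing coefficient, as one sees from $\xi=\int_0^11(\xi>x)\,dx$. Splitting off the $O(n)$ factors one at a time therefore costs $O\{n\,\alpha_{\mathcal N}(\ell-2\Delta)\}=O(n^{-6})$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Lemma 1, we get

$$
\mathrm Ee^{-\lambda W}\le\prod_A\mathrm Ee^{-\lambda W_A}+Cn^{-6}
\le\exp(-\lambda\mathrm EW+C\lambda^2\bar v)+Cn^{-6}. \tag{S.4}
$$

For the first claim, let $F$ be a subcell and choose a color with $\mathrm EW\ge2c_1$. Put $\lambda=\min\{c_1/(2Cv_Q),\,4c_1^{-1}\log n\}$. Then $C\lambda^2\bar v\le\lambda c_1/2+o(1)$ and $e^{\lambda c_1}\le n^4$, so

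$$
\Pr(W<c_1)\le e^{\lambda c_1}\mathrm Ee^{-\lambda W}\lesssim e^{-\lambda c_1/2}+n^{-2}\lesssim e^{-c/v_Q}+n^{-2}.
$$

Since $P_n(F)\ge m_QW$, summing over the $d^3$ subcells proves the claim.

For the second claim we may assume $\bar v\le1$. Let $F=Q$ and $w=\mathrm EW$, so that $w\le C_1$ by (S.2). Jensen's inequality gives $\mathrm Ee^{-W}\ge e^{-w}$. Then (S.4) with $\lambda=2$ yields

$$
\mathrm E(e^{-W}-e^{-w})^2\le\mathrm Ee^{-2W}-e^{-2w}\lesssim\bar v.
$$

If $W>C_1+1$, then $e^{-w}-e^{-W}\ge e^{-C_1}/2$. Hence $\Pr(W>C_1+1)\lesssim\bar v$. Sum over the four colors and take $C_0=4(C_1+1)$. □

Put $y_z=Z_z-R^*(x_z)$. Let $\bar y$ be a function that on each cell is a least squares fit from $\mathcal P$ to the $y_z$ in that cell. Its values at the data points are unique.

**Lemma 3.** *For every cell, $\mathrm E\|\bar y\|_{n,Q}^2\lesssim m_Q(v_Q+b^2)$.*

**Proof of Lemma 3.** Let $e_z=Z_z-R(x_z)$, so that $\mathrm E(e_z\mid\mathcal G)=0$ and $|y_z-e_z|\lesssim b$. Given $X$ and $\mathcal G$, observations at distinct sites are independent, with means $X(s_i,t_{ij})$ and bounded variances. Thus $\mathrm E(e_z^2\mid\mathcal G)\lesssim1$. Moreover, if $z$ and $z'$ involve four distinct sites, $\mathrm E(e_ze_{z'}\mid\mathcal G)$ is the covariance of the two corresponding products of values of $X$.

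Suppose the first sites of $z$ and $z'$ lie in unit squares $A$ and $A'$. Use Davydov's inequality with $q=\nu/2$ if $\mathrm{dist}(A,A')>4\Delta$, and the Cauchy–Schwarz inequality otherwise. This gives

$$
|\mathrm E(e_ze_{z'}\mid\mathcal G)|\lesssim\gamma_{AA'}:=\{1+\mathrm{dist}(A,A')\}^{-\delta_1(1-4/\nu)}.
$$

Since $\delta_1(1-4/\nu)>2$, we have $\sum_{A'}\gamma_{AA'}\lesssim1$. For any fixed function with $|\phi|\le1_Q$, Lemma 1 with $\ell=1$ now gives

$$
\mathrm E\{P_n(e\phi)\}^2\lesssim\mathrm E\sum_{A,A'}\gamma_{AA'}P_A(Q)P_{A'}(Q)
\lesssim\sum_A\mathrm E\{P_A(Q)^2\}\lesssim m_Q^2v_Q.
$$

Let $\phi$ run over the $p_sp_t^2$ monomials of $\mathcal P$ in the coordinates that map $Q$ onto $[0,1]^3$, extended by zero outside $Q$. Put $D_Q^2=\sum_\phi\{P_n(e\phi)\}^2$, so that $\mathrm ED_Q^2\lesssim m_Q^2v_Q$. The coefficients of $\bar y$ in this basis are $O(\|\bar y\|_{\infty,Q})$. Therefore

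$$
\|\bar y\|_{n,Q}^2=P_n(y\bar y1_Q)\lesssim D_Q\|\bar y\|_{\infty,Q}+b\,P_n(Q)^{1/2}\|\bar y\|_{n,Q}.
$$

If $Q$ is regular, (S.3) turns this into $\|\bar y\|_{n,Q}^2\lesssim D_Q^2/m_Q+b^2P_n(Q)$. The right side has expectation $O\{m_Q(v_Q+b^2)\}$.

If $Q$ is irregular, use $\|\bar y\|_{n,Q}\le\|y\|_{n,Q}$. Regularity depends only on $\mathcal G$, so this case contributes at most a constant times $\mathrm E\{P_n(Q);\,Q\text{ irregular}\}$. For $v_Q\ge1$ this is $O(m_Qv_Q)$ by (S.2). For $v_Q<1$, Lemma 1 with $\ell=\sqrt n$ gives $\mathrm E\{P_n(Q)^2\}\lesssim m_Q^2$, and Lemma 2 gives $\Pr(Q\text{ is irregular})\lesssim v_Q^2$ because $v_Q\ge1/n$. The Cauchy–Schwarz inequality again yields $O(m_Qv_Q)$. □

## S.3 Proofs of the Main Theorems

### S.3.1 Proof of Theorem 4.1

Let $g=\widehat R-R^*$. Since $\|R-R^*\|_\infty\lesssim b$, it suffices to bound $g$. The normal equations for $\widehat R$ and for $\bar y$ give

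$$
P_n(gf)=P_n(yf)=P_n(\bar yf)\qquad\text{for all }f\in\mathcal S. \tag{S.5}
$$

**Part (a).** There are $o(n)$ cells, and $v_Q=o(1/\log n)$ uniformly over those in $H_n$. By Lemma 2, all cells in $H_n$ are regular with probability tending to one. On that event, (S.3) and the choice $f=g$ in (S.5) give

$$
\int_{H_n}g^2u\,du\,dt_1dt_2\le\sum_{Q\subset H_n}m_Q\|g\|_{\infty,Q}^2\lesssim P_ng^2\le\sum_Q\|\bar y\|_{n,Q}^2.
$$

By Lemma 3 and (S.1), the last sum has expectation $O(n^{-1}+\tau+b^2)$. This proves (a).

**Part (b).** Under (2), $v_Q=o(1/\log n)$ uniformly over all cells. By (S.1), (2) and Assumption 6,

$$
\sum_Q(v_Q+n^{-1}\log^2n)\lesssim K_sK_t^2(\tau\log K_s+n^{-1}\log^2n)\to0.
$$

So by Lemma 2, with probability tending to one, every cell is regular and has $P_n(Q)\le C_0m_Q$. On this event, which we call $\mathcal E_n$,

$$
\|q\|_{n,Q}^2\asymp m_Q\|q\|_{\infty,Q}^2\qquad\text{for all }Q\text{ and all }q\in\mathcal P. \tag{S.6}
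$$

In particular, a spline that vanishes at all data points is zero, so $\widehat R$ is unique.

Let $B_j$, $1\le j\le K_s+p_s$, be the uniform B-spline of order $p_s$ with support $[(j-p_s)h,jh]$, restricted to $[0,\Delta]$. Write $g=\sum_jB_j(u)g_j(t_1,t_2)$. For a constant $k_0\ge1$, take the test function

$$
f=\sum_jw_jB_j(u)g_j(t_1,t_2)\in\mathcal S,\qquad w_j=\frac1{j+k_0}.
$$

Consider a cell $Q$ with lag interval $I_k$, and put $w_Q=w_k$. Only $B_k,\dots,B_{k+p_s-1}$ are nonzero on $I_k$. After rescaling, they form one fixed basis of the polynomials of degree less than $p_s$. For these $j$ we thus have $|g_j|\lesssim\|g\|_{\infty,Q}$ on $Q$, and also $|w_j-w_Q|\le p_sw_Q/k_0$. It follows that

$$
\|f-w_Qg\|_{\infty,Q}\le Ck_0^{-1}w_Q\|g\|_{\infty,Q},
$$

with $C$ independent of $k_0$. By (S.6), we can fix $k_0$ so large that $\|f-w_Qg\|_{n,Q}\le\frac12w_Q\|g\|_{n,Q}$ for all $Q$. Then (S.5) gives

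$$
\tfrac12\sum_Qw_Q\|g\|_{n,Q}^2\le P_n(gf)=P_n(\bar yf)\le\tfrac32\sum_Qw_Q\|\bar y\|_{n,Q}\|g\|_{n,Q}.
$$

By the Cauchy–Schwarz inequality, $\sum_Qw_Q\|g\|_{n,Q}^2\le9\sum_Qw_Q\|\bar y\|_{n,Q}^2$. Since $K_sw_Q\asymp1/u_Q=|Q|/m_Q$, we conclude from (S.6) that

$$
\|g\|_{L^2(H)}^2\le\sum_Q|Q|\,\|g\|_{\infty,Q}^2\lesssim\sum_Q\frac{|Q|}{m_Q}\|\bar y\|_{n,Q}^2.
$$

By Lemma 3 and (S.1), the last sum has expectation $O(n^{-1}+\tau\log K_s+b^2)$. □

### S.3.2 Proof of Theorem 4.2

Work on $\mathcal E_n$, and let $\mathrm E_\epsilon$ denote expectation given $\mathcal G$, $X$ and the $U_i$. Let $\widetilde B_l$ be the temporal analogues of the $B_j$. Consider the splines

$$
f=B_k(u)\{\widetilde B_l(t_1)\widetilde B_{l'}(t_2)+\widetilde B_{l'}(t_1)\widetilde B_l(t_2)\},
$$

where $k\le K_s$ is a positive multiple of $p_s$, and $l<l'\le K_t$ are positive multiples of $p_t$. They are symmetric in $(t_1,t_2)$, bounded by one, and supported on disjoint sets of cells. Each has $\|f\|_{L^2}^2\asymp|Q|$ and occupies $O(1)$ cells, all with $u_Q\le kh$. Hence, on $\mathcal E_n$,

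$$
\sum_zf(x_z)^2\lesssim nL^2M^2\,kh\,\|f\|_{L^2}^2. \tag{S.7}
$$

Put $S_f=\sum_zf(x_z)\epsilon_{ij}\epsilon_{i'j'}$. Each unordered pair of observations occurs twice in this sum, with the same coefficient. So the $S_f$ are mutually orthogonal, and

$$
\mathrm E_\epsilon S_f^2=2\sigma^4\sum_zf(x_z)^2,\qquad
\mathrm E_\epsilon(Z_zS_f)=2\sigma^4f(x_z).
$$

The estimator is linear in $(Z_z)$ and reproduces splines. Thus $G=\widehat R-R$ satisfies $\mathrm E_\epsilon\{G(x)S_f\}=2\sigma^4f(x)$. Apply Bessel's inequality at each $x$, integrate over $H$, and use (S.7). With $V=\|G\|_{L^2}^2$, this gives

$$
\mathrm E_\epsilon V\ge\sum_f\frac{2\sigma^4\|f\|_{L^2}^2}{\sum_zf(x_z)^2}
\gtrsim\frac{K_sK_t^2}{nL^2M^2}\sum_k\frac1k
\asymp\frac{K_sK_t^2\log K_s}{nL^2M^2}.
$$

It remains to pass from expectation to probability. A multilinear polynomial $\xi$ of degree at most two in independent centered normal variables satisfies $\mathrm E\xi^4\le81(\mathrm E\xi^2)^2$ (Bonami's lemma; O'Donnell, 2014, Section 9.1). Each $G(x)$ is such a polynomial in the errors, so Minkowski's inequality gives $\mathrm E_\epsilon V^2\le81(\mathrm E_\epsilon V)^2$. By the Paley–Zygmund inequality, $V\ge\frac12\mathrm E_\epsilon V$ with conditional probability at least $1/324$. Since $\Pr(\mathcal E_n)\to1$, the theorem follows. □
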